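\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Value of an Interested Third Party in Long Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trusted mediator between a sender and a receiver can benefit a third party who cares about the state and the receiver's action. We ask whether this third party can replace the mediator by joining the conversation, when it has no information, no commitment power, and only private channels. For finite games with rational parameters and real-valued messages, we characterize the Nash equilibrium outcomes: they are the mediated outcomes for which some two-player conversation holds all three players to their payoffs. In this setting, a third party with state-independent preferences is a perfect mediator, while one who opposes both players is useless. For all finite games we characterize the limits of approximate equilibria, and with binary actions we describe them by a linear program. Finally, we give a game with two fully informed senders in which a mediator makes all three players strictly better off than every equilibrium of long cheap talk over private channels.
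\end{abstract}

\section{Introduction}

In an information transmission game, a sender knows the state and a receiver chooses an action. Arieli, Geffner and Tennenholtz~\cite{AGT} compare what these two players can achieve through a trusted mediator with what they can achieve by long cheap talk. One of their findings is that mediation can be very valuable to an outsider whose utility $w$ depends on the state and the action, even if it is worthless to the two players.

In their model the outsider never speaks. Yet it is the obvious candidate for the job of mediator, and so we ask what happens when it joins the conversation. It knows nothing about the state, it talks over the same private channels as everyone else, and it deviates whenever this increases $w$.

Our first result answers this question for finite games with rational parameters, when messages may be real numbers. An outcome arises in a Nash equilibrium if and only if a trusted mediator could implement it and it has a \emph{threat}. A threat is a conversation between the sender and the receiver alone in which neither can exceed their target payoff by deviating, and which gives the third party at most its target payoff when both comply. It follows that a third party who cares only about the action is as good as a trusted mediator, whatever its bias. In contrast, one with utility $-u_s-u_r$, where $u_s$ and $u_r$ are the utilities of the two players, adds no equilibrium payoffs at all.

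Our second and third results make the criterion explicit. For all finite games, we describe the limits of approximate equilibria by separately convex envelopes. With binary actions, the description reduces to a linear program. It shows that the outsider in the binary example of~\cite{AGT} can replace the mediator, but that an arbitrarily small change in its preferences destroys almost all of its gain.

Our last result concerns a third party who also knows the state, and is thus a second sender. We give a game with two states and three actions in which long cheap talk never affects the action, while a mediator strictly benefits all three players. This disproves Corollary~4 of~\cite{AGT}, which asserts that no such improvement is possible with two senders.

\subsection{Related Literature}

Aumann and Hart~\cite{AH86,AH03} characterized two-player long cheap talk, and we use their language of jointly controlled lotteries and separately convex functions. Forges~\cite{F85} showed that a sender and a receiver can replace the mediator if they have a trusted correlation device. Ivanov~\cite{I10} and Ambrus, Azevedo and Kamada~\cite{AAK} study biased intermediaries who relay messages in the Crawford--Sobel model. Laclau, Renou and Venel~\cite{LRV} obtain all mediated outcomes with two disjoint paths of intermediaries.

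Four players can simulate a mediator over private channels~\cite{ADGH}. The classical three-player protocols use a punishment that is strictly worse than the target outcome~\cite{BP03,ADGH}. A threat is a weaker requirement, since it may involve communication and need not be strictly worse for anybody. In our setting it is also necessary.

The closest result is due to Kuwahara~\cite{K26}. He proves that three players who can send real numbers \emph{and broadcast} can implement every mediated outcome. In particular, any third party can then replace the mediator, regardless of its preferences (his Corollary~1). We keep the private channels of~\cite{AGT} and determine which outcomes survive when the third party is uninformed. Our negative results allow real messages and infinitely many rounds, so the difference is due to the broadcast channel alone.

Several of our tools come from distributed computing. Letting a deviator run two copies of itself is the classical argument against three-party Byzantine agreement~\cite{FLM}. Lower bounds of this kind were developed for mediators by Abraham, Dolev and Halpern~\cite{ADH}, and for secure computation with a single output by Alon et al.~\cite{ACOS} and Alon and Omri~\cite{AO}. We show that, for a given game, this one deviation accounts for the entire loss relative to mediation. Our protocol combines information checking in the style of Rabin and Ben-Or~\cite{RB}, masked tables as in Feige, Kilian and Naor~\cite{FKN}, and the idea of Fitzi et al.~\cite{FGMR} of a setup phase that may fail before any input is used.

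\section{Formal Definitions}

\subsection{Information Transmission Games}

A game $\Gamma=(T,q,A,u_s,u_r)$ consists of a finite set $T$ of types (or states), a prior $q$ with full support, a finite set $A$ of actions, and utilities $u_s,u_r:T\times A\to\mathbb R$. The sender $s$ observes the type, and the receiver $r$ chooses the action. We call $\Gamma$ \emph{rational} if $q$, $u_s$ and $u_r$ take rational values. The third party $e$ has an arbitrary utility $w:T\times A\to\mathbb R$. Utilities extend linearly to lotteries over $A$.

An \emph{outcome} is a map $\mu:T\to\Delta(A)$. We write $u_r(\mu)=\sum_t q(t)u_r(t,\mu(t))$, and similarly $w(\mu)$. For $\epsilon\ge0$, we call $\mu$ \emph{$\epsilon$-mediated} if
\begin{align}
u_s(t,\mu(t'))&\le u_s(t,\mu(t))+\epsilon &&\text{for all } t,t'\in T,\label{eq:ic}\\
\textstyle\sum_{t,a}q(t)\mu(a\mid t)\,u_r(t,\psi(a))&\le u_r(\mu)+\epsilon &&\text{for all }\psi:A\to A,\label{eq:ob}
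\end{align}
and \emph{mediated} if this holds with $\epsilon=0$. By the revelation principle, the mediated outcomes are the equilibrium outcomes with a trusted mediator.

\subsection{Games with Communication}

In the game $\Gamma^w_{CT}$, the players $s$, $r$ and $e$ talk in rounds $1,2,\ldots$. In each round they simultaneously send one private message to each other player. There is no broadcast. After all rounds, the receiver acts. A strategy is a Borel function of the player's local history and private randomness.

Messages are real numbers, so one message can encode finitely many infinite bit strings. The message $0$ stands for silence, and an ill-formed message is read as a fixed default. Thus equilibria with finitely many rounds or messages are special cases. The game $\Gamma_{CT}$ is defined in the same way without $e$. The game $\widehat\Gamma^w_{CT}$ is the variant of $\Gamma^w_{CT}$ in which $e$ also observes the type.

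We denote the outcome of a strategy profile $\sigma$ by $\mu_\sigma$. A profile is an \emph{$\epsilon$-equilibrium} if no deviation gains more than $\epsilon$, where the gain of an informed player is computed in each state separately. The Nash equilibria are the $0$-equilibria. A \emph{limit outcome} is a limit of outcomes of $\epsilon_n$-equilibria with $\epsilon_n\to0$. Every Nash equilibrium outcome is a limit outcome.

\subsection{Threats}

Let $\tau=(\tau_s,\tau_r)$ be a strategy profile of the two-player game $\Gamma_{CT}$, not necessarily an equilibrium. Let $\bar u_s(t,\tau)$ be the supremum of the payoffs that type $t$ can get against $\tau_r$. Let $\bar u_r(\tau)$ be the supremum of the payoffs that the receiver can get against $\tau_s$.

\begin{definition}
The profile $\tau$ is an \emph{$\epsilon$-threat} for an outcome $\mu$ if
\begin{itemize}
\item[(T1)] $\bar u_s(t,\tau)\le u_s(t,\mu(t))+\epsilon$ for all $t\in T$,
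\item[(T2)] $\bar u_r(\tau)\le u_r(\mu)+\epsilon$,
\item[(T3)] $w(\mu_\tau)\le w(\mu)+\epsilon$.
\end{itemize}
A \emph{threat} is a $0$-threat.
\end{definition}

\section{Main Results}

We begin with the characterization of equilibrium outcomes.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be rational and let $w$ be arbitrary. An outcome is induced by a Nash equilibrium of $\Gamma^w_{CT}$ if and only if it is mediated and has a threat. The ``only if'' part does not require $\Gamma$ to be rational.
\end{theorem}

Depending on $w$, the third party can be worth as much as a trusted mediator, or nothing.

\begin{corollary}\label{cor:extremes}
Let $f:T\to\mathbb R$ and $g:A\to\mathbb R$ be arbitrary.
\begin{itemize}
\item[(a)] Suppose that $\Gamma$ is rational and $w(t,a)=f(t)+g(a)+\lambda_tu_s(t,a)+\kappa u_r(t,a)$ with $\lambda_t\ge0$ for all $t$ and $\kappa\ge0$. Then every mediated outcome is induced by a Nash equilibrium of $\Gamma^w_{CT}$.
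\item[(b)] Suppose that $w(t,a)=f(t)-\lambda_tu_s(t,a)-\kappa u_r(t,a)$ with $\lambda_t>0$ for all $t$ and $\kappa>0$. Then the Nash equilibria of $\Gamma^w_{CT}$ and of $\Gamma_{CT}$ give the same vectors of payoffs to the sender's types and the receiver.
\end{itemize}
\end{corollary}

Part (b) shows that any characterization must contain the two-player problem of Aumann and Hart as a special case. The next result has the same geometric form as theirs. Let $\mathcal V$ be the convex set of all $v\in\mathbb R^T$ for which
$$C(v):=\{\nu\in\Delta(A): u_s(t,\nu)\le v_t\text{ for all }t\}$$
is nonempty. For $\lambda\ge0$ and $(p,v)\in\Delta(T)\times\mathcal V$, define
$$G_\lambda(p,v):=\min_{\nu\in C(v)}\sum_tp(t)w(t,\nu)+\lambda\max_{a\in A}\sum_tp(t)u_r(t,a).$$
Let $F_\lambda$ be the largest function below $G_\lambda$ that is convex in $p$ for each $v$ and convex in $v$ for each $p$.

\begin{theorem}\label{thm:limit}
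For every $\Gamma$ and $w$, an outcome $\mu$ is a limit outcome of $\Gamma^w_{CT}$ if and only if it is mediated and
$$w(\mu)+\lambda u_r(\mu)\ge F_\lambda(q,v)$$
for all $\lambda\ge0$ and all $v$ such that $v_t>u_s(t,\mu(t))$ for every $t$.
\end{theorem}

Now let $A=\{0,1\}$. Put $d^r_t:=q(t)(u_r(t,1)-u_r(t,0))$ and $d^w_t:=q(t)(w(t,1)-w(t,0))$, and name the actions so that $\sum_td^r_t\le0$. Given a mediated outcome $\mu$, let $p_t:=\mu(1\mid t)$. By~\eqref{eq:ic}, all types that strictly prefer $0$ have the same value $p_t=\alpha$, and all types that strictly prefer $1$ have the same value $p_t=\beta$. We set $\alpha=0$ if there is no type of the first kind, and $\beta=1$ if there is none of the second. Then $\alpha\le p_t\le\beta$ for all $t$.

\begin{theorem}\label{thm:binary}
Let $A=\{0,1\}$ and let $\mu$ be mediated. Then $\mu$ is a limit outcome of $\Gamma^w_{CT}$ if and only if there is $y\in[0,\beta-\alpha]^T$ such that
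\begin{equation}\label{eq:lp}
\sum_td^w_t(\alpha+y_t)\le\sum_td^w_tp_t,\qquad
\max\Big\{\sum_td^r_ty_t,\ \sum_td^r_t(\beta-\alpha-y_t)\Big\}\le\sum_td^r_tp_t.
\end{equation}
If $\Gamma$ is rational, all these outcomes are induced by Nash equilibria.
\end{theorem}

The constraints are jointly linear in $(p,y,\alpha,\beta)$. Hence any welfare function can be maximized over these outcomes by a linear program with $O(|T|)$ variables and constraints.

\begin{example}\label{ex:binary}
Let $q$ be uniform on $\{t_0,t_1\}$, let $\eta\ge0$, and let
$$\begin{array}{c|cc}u_s&0&1\\\hline t_0&1&0\\t_1&0&1\end{array}\qquad
\begin{array}{c|cc}u_r&0&1\\\hline t_0&1&0\\t_1&\frac12&1\end{array}\qquad
\begin{array}{c|cc}w&0&1\\\hline t_0&0&1\\t_1&\eta&0\end{array}$$
\end{example}

The case $\eta=0$ is Example~2 of~\cite{AGT}. For every $\eta$, the mediated outcome with $\alpha=\frac12$ and $\beta=1$ gives the third party $\frac14$.

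\begin{proposition}\label{prop:example}
In Example~\ref{ex:binary}, if $\eta=0$, every mediated outcome is induced by a Nash equilibrium of $\Gamma^w_{CT}$. If $\eta>0$, every limit outcome $\mu$ of $\Gamma^w_{CT}$ or of $\widehat\Gamma^w_{CT}$ satisfies $\mu(1\mid t_0)=0$, and hence $w(\mu)\le\eta/2$.
\end{proposition}

Thus, with two informed senders and binary actions, a mediator can multiply one sender's best equilibrium payoff by at least $1/(2\eta)$, which is unbounded. In particular, the mediated characterization of~\cite{AGT22} does not extend to our model of private channels, although a concluding remark there states such an extension. With three actions, the mediator can help everybody.

\begin{example}\label{ex:pareto}
Let $q$ be uniform on $\{t_0,t_1\}$, and let
$$\begin{array}{c|ccc}u_s&0&1&2\\\hline t_0&0&1&0\\t_1&5&4&0\end{array}\qquad
\begin{array}{c|ccc}u_r&0&1&2\\\hline t_0&2&4&0\\t_1&4&0&5\end{array}\qquad
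\begin{array}{c|ccc}w&0&1&2\\\hline t_0&1&0&2\\t_1&0&5&0\end{array}$$
\end{example}

\begin{theorem}\label{thm:pareto}
In Example~\ref{ex:pareto}, the only limit outcome of $\widehat\Gamma^w_{CT}$ is to play action $0$ in both states. There is a mediated outcome that increases the expected utility of each of the three players by $\frac16$.
\end{theorem}

The proof of Corollary~4 in~\cite{AGT} treats an equilibrium that is worse ex ante as a punishment. However, a sender decides whether to deviate after seeing the state. In our example, each sender has one state in which action $0$ is better than the improving outcome.

\section{Proof of Theorem~\ref{thm:main}}

The proof has two parts. For necessity, the third party tells each of the other players that the remaining one has gone silent. Neither can tell who deviated, so their conversation must deter all three players at once. For sufficiency, the third party helps to prepare a masked table before the sender uses her type. If the preparation fails, the sender and the receiver play the threat.

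\subsection{Necessity}

\begin{lemma}\label{lem:split}
If $\epsilon\ge0$ and $\sigma$ is an $\epsilon$-equilibrium of $\Gamma^w_{CT}$, then $\mu_\sigma$ is $\epsilon$-mediated and has an $\epsilon$-threat.
\end{lemma}

\begin{proof}
The sender can behave as another type, and the receiver can relabel his final action. This gives~\eqref{eq:ic} and~\eqref{eq:ob}.

Define $\tau_s$ as follows. The sender runs $\sigma_s$ together with a private copy $e_1$ of $\sigma_e$. The strategy $\sigma_s$ talks to the real receiver and to $e_1$. The copy $e_1$ gets silence from the receiver in every round, and its messages to him are discarded. Symmetrically, in $\tau_r$ the receiver runs $\sigma_r$ with a private copy $e_2$ of $\sigma_e$ that gets only silence from the sender.

Let $\tau_s'$ be any strategy of the sender in $\Gamma_{CT}$. In $\Gamma^w_{CT}$, she can follow $\tau'_s$ with the receiver and be silent with $e$. This deviation has the same outcome as $(\tau'_s,\tau_r)$, which proves (T1). The symmetric deviation of the receiver proves (T2). Finally, $e$ can run both copies independently, using $e_1$ with the sender and $e_2$ with the receiver. This deviation has outcome $\mu_\tau$, which proves (T3).
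\end{proof}

\subsection{Sufficiency}

\begin{proposition}\label{prop:protocol}
Let $\epsilon\ge0$, and let $\mu=\sum_k\gamma_k\mu_k$ be a finite convex combination of $\epsilon$-mediated outcomes $\mu_k$ with rational probabilities. If $\mu$ has an $\epsilon$-threat $\tau$, then $\mu$ is the outcome of an $\epsilon$-equilibrium of $\Gamma^w_{CT}$.
\end{proposition}

We use two subroutines. In a \emph{jointly controlled lottery}, $s$ and $r$ simultaneously send uniform numbers in $[0,1)$ and add them modulo $1$. If at least one of them complies, the sum is uniform and independent of the past and of the type.

The second subroutine works in the ring $\mathcal R$ of formal power series over $\mathbb F_2$. This ring has no zero divisors. A \emph{uniform} element has independent fair bits as coefficients, so its law is translation invariant and has no atoms.

In a \emph{deposit} of $c_1,\ldots,c_L\in\mathcal R$, one of $s,e$ is the \emph{opener} and the other is the \emph{witness}. Both know these values and masks $c_0,b_0,\ldots,b_L\in\mathcal R$. They simultaneously send the following to the receiver.
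\begin{itemize}
\item The witness draws a uniform $y$, and sends $y$ and $d_n=yc_n+b_n$ for $0\le n\le L$.
\item The opener draws independent uniform $x_1,\ldots,x_L$, and sends them together with $C=c_0+\sum_{n\ge1}x_nc_n$ and $B=b_0+\sum_{n\ge1}x_nb_n$.
\end{itemize}
The deposit is \emph{accepted} if $d_0+\sum_{n\ge1}x_nd_n=yC+B$. Later, the opener can \emph{open} $c_n$ by sending $(c_n,b_n)$. An opening $(c,b)$ is \emph{valid} if $d_n=yc+b$. A complying receiver uses the deposit messages only for these tests.

\begin{lemma}\label{lem:deposit}
Deposits have the following properties.
\begin{itemize}
\item[(a)] If only the opener deviates, then almost surely every valid opening is the true one.
\item[(b)] If only the witness deviates, then almost surely either the deposit is rejected or all true openings are valid.
\item[(c)] If only the receiver deviates and the masks are fresh, independent and uniform, then the law of the deposit messages does not depend on $c_1,\ldots,c_L$. An opening of $c_n$ is a function of $c_n$ and these messages.
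\end{itemize}
\end{lemma}

\begin{proof}
(a) A pair that differs from the true pair by $(\Delta,\Delta')\ne(0,0)$ passes its test only if $y\Delta+\Delta'=0$. This holds for at most one $y$. The same applies to $(C,B)$, given the announced $x_n$. Consider a modified run in which each test is replaced by a comparison with the true pair. There the opener's messages are independent of $y$, so the original tests almost surely give the same answers. Hence the two runs coincide almost surely.

(b) Let $\Delta_n=d_n-yc_n-b_n$ for the values sent by the witness. The deposit is accepted only if $\Delta_0+\sum_{n\ge1}x_n\Delta_n=0$. The $x_n$ are independent of the $\Delta_n$, so this has probability zero when $\Delta_n\ne0$ for some $n\ge1$.

(c) For fixed $c_1,\ldots,c_L$, the tuple $(y,x,C,d_0,\ldots,d_L)$ is uniform and determines $B$. Also, $b_n=d_n-yc_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:protocol}]
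Identify $T$ with $\mathbb Z_m$ and $A$ with a subset of $\mathcal R$. Choose $N$ and maps $h_k:T\times\mathbb Z_N\to A$ such that $h_k(t,j)$ has law $\mu_k(t)$ when $j$ is uniform. The players act as follows. Rounds 1--4 are run in parallel for each $k$ with independent randomness, and we omit $k$ from the random variables.
\begin{enumerate}
\item The sender draws $\theta\in\mathbb Z_m$, $\varphi\in\mathbb Z_N$, elements $z_l\in\mathcal R$ for $l\in\mathbb Z_N$, and the masks for two deposits. All are uniform, and independent of each other and of her type. She sends them to $e$. Both compute
$$c_{ijl}=h_k(i-\theta,\ \varphi+j+l)+z_l\qquad(i\in\mathbb Z_m,\ j,l\in\mathbb Z_N).$$
\item They deposit the values $c_{ijl}$ with $s$ as the opener, and the values $z_l$ with $e$ as the opener.
\item The receiver draws a uniform $\ell\in\mathbb Z_N$ and sends it to $e$.
\item The third party opens $z_\ell$. From now on it is ignored.
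\item The receiver tells the sender \emph{go} if all deposits were accepted and all openings were valid, and \emph{stop} otherwise. After \emph{stop}, they play $\tau$ with fresh randomness.
\item After \emph{go}, they select $k$ with probability $\gamma_k$ by a jointly controlled lottery.
\item In copy $k$, the sender of type $t$ sends $i=t+\theta$ and a uniform $j\in\mathbb Z_N$, and opens $c_{ijl}$ for every $l$. If all these openings are valid and $c_{ij\ell}-z_\ell\in A$, the receiver plays this action. Otherwise he plays the lottery $\mu_k(0)$.
\end{enumerate}
If everybody complies, the action is $h_k(t,\varphi+j+\ell)$, so the outcome is $\mu$. We check the deviations of each player.

\emph{The third party.} Everything up to round 5 is independent of $t$. After \emph{stop}, its expected utility is therefore $w(\mu_\tau)\le w(\mu)+\epsilon$. After \emph{go}, the receiver holds the true $z_\ell$ by Lemma~\ref{lem:deposit}(a), and the sender's openings are valid by Lemma~\ref{lem:deposit}(b). Since $j$ is uniform, the outcome is $\mu$.

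\emph{The sender.} Any message in round 1 is read by $e$ as some choice of $\theta,\varphi,z$ and masks, and this choice defines the true values. By Lemma~\ref{lem:deposit}(b), the receiver almost surely says \emph{go} exactly when all deposits are accepted. This is settled before the indices $\ell$ are drawn, so her view is independent of them. After \emph{stop}, type $t$ gets at most $\bar u_s(t,\tau)$. After \emph{go}, copy $k$ is selected with probability $\gamma_k$. If one of her openings is invalid, an event independent of $\ell$, the action has law $\mu_k(0)$. Otherwise, by Lemma~\ref{lem:deposit}(a), the action is $h_k(i-\theta,\varphi+j+\ell)$, which has law $\mu_k(i-\theta)$. By (T1) and~\eqref{eq:ic}, she gains at most $\epsilon$.

\emph{The receiver.} By Lemma~\ref{lem:deposit}(c), his view up to round 6 is independent of $t$, of the shifts $\theta,\varphi$, and of the unopened $z_l$. After \emph{stop}, he therefore gets at most $\bar u_r(\tau)$. After \emph{go}, copy $k$ is selected with probability $\gamma_k$. He then learns $i$, $j$, the action $a=h_k(t,\varphi+j+\ell)$, and the values $c_{ijl}$ for $l\neq\ell$. Conditional on $t$ and his earlier view, the variables $i$, $j$, $\varphi+j+\ell$ and $(c_{ijl})_{l\ne\ell}$ are independent and uniform. So his only information about $t$ is one sample $a$ from $\mu_k(t)$. By (T2) and~\eqref{eq:ob}, he gains at most $\epsilon$.
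\end{proof}

If $\Gamma$ is rational, the mediated outcomes form a polytope with rational vertices. Theorem~\ref{thm:main} now follows from Lemma~\ref{lem:split} and Proposition~\ref{prop:protocol} with $\epsilon=0$.

\begin{proof}[Proof of Corollary~\ref{cor:extremes}]
(a) Let $\mu$ be mediated. Let the sender be silent, and let the receiver play $\sum_tq(t)\mu(t)$ whatever he hears. Then (T1) follows from~\eqref{eq:ic} and (T2) from~\eqref{eq:ob}. The expectations of $f$ and $g$ are the same as under $\mu$, and neither the receiver nor any type gets more than under $\mu$. Hence (T3) holds.

(b) Let $\mu$ be a Nash equilibrium outcome of $\Gamma^w_{CT}$ and let $\tau$ be a threat for it. Then
$$u_s(t,\mu_\tau(t))\le\bar u_s(t,\tau)\le u_s(t,\mu(t)),\qquad u_r(\mu_\tau)\le\bar u_r(\tau)\le u_r(\mu).$$
If any of these inequalities were strict, we would have $w(\mu_\tau)>w(\mu)$, contrary to (T3). So $\tau$ is a Nash equilibrium of $\Gamma_{CT}$ with the same payoffs as $\mu$. Conversely, an equilibrium of $\Gamma_{CT}$ remains an equilibrium when $e$ is silent and ignored.
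\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

We first approximate arbitrary two-player conversations by finite trees, and then optimize over trees.

A \emph{script} is a finite rooted tree whose leaves are labeled by lotteries over $A$. Each internal node is either a \emph{lottery node}, with one distribution over its children, or a \emph{sender node}, with one such distribution for each type. A \emph{plan} selects a child at every sender node. The behavior of each type is a mixture of plans.

We view a script $S$ as a profile of $\Gamma_{CT}$. The players run a jointly controlled lottery at each lottery node, the sender announces a child at each sender node, and the receiver plays the label of the leaf. Then $\bar u_s(t,S)$ is the best payoff of type $t$ over all plans, and $\bar u_r(S)$ is the receiver's payoff from best responding to the leaf.

\begin{lemma}\label{lem:script}
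For every profile $\tau$ of $\Gamma_{CT}$ and every $\epsilon>0$, there is a script $S$ with $\|\mu_S-\mu_\tau\|_\infty\le\epsilon$, $\bar u_r(S)\le\bar u_r(\tau)+\epsilon$, and $\bar u_s(t,S)\le\bar u_s(t,\tau)+\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
By Kuhn's theorem for Borel games~\cite{A64}, we may assume that $\tau$ consists of behavior strategies. Let $P$ be the law of play under $\tau$. List the messages round by round, with the sender's first in each round, and let $H_j$ consist of the first $j$ messages. Let $\nu(H_j)$ be the conditional law of the action given $H_j$. The action is independent of the type given the whole transcript, so martingale convergence gives $E[\nu(H_n)\mid t]\to\mu_\tau(t)$. Fix an even $n$ for which the error is at most $\epsilon/2$, and then fix a small $\rho>0$. To \emph{round} a distribution on a finite set means to replace it measurably by a point of a fixed finite grid within total variation distance $\rho$.

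We define trees $K(H_j)$ by backward induction, so that $K$ is measurable and takes finitely many values for each $j$. Let $K(H_n)$ be a leaf labeled by the rounding of $\nu(H_n)$. For $j<n$, let $\pi(H_j)$ be the conditional law of $K(H_{j+1})$ given $H_j$.
\begin{itemize}
\item If the next message is the receiver's, $K(H_j)$ starts with a lottery node. Its subtrees are all the values of $K$ at level $j+1$, and its distribution is the rounding of $\pi(H_j)$.
\item If the next message is the sender's, $K(H_j)$ starts with a sender node. Its subtrees are those in the support of $\pi(H_j)$.
\end{itemize}
A play of $\tau$ almost surely traces a path $X_0,\ldots,X_n$ in the tree $K(H_0)$. Let $S$ be this tree, where type $t$ moves at sender nodes according to $P(X_{j+1}\mid X_j,t)$, and arbitrarily where this is undefined.

The receiver's next message is independent of $t$ given $H_j$. So at a lottery node, $P(X_{j+1}\mid X_j,t)$ is an average of distributions $\pi(H_j)$, each within $\rho$ of the distribution of the node. Hence, for each type, the law of the leaf in $S$ is within $n\rho$ of the law of $X_n$. The receiver can compute $X_n$ from the transcript, so the first two claims hold for small $\rho$.

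For the last claim, fix a plan. Against $\tau_r$, the sender can draw each of her messages up to $H_n$ from its $P$-law given $H_j$, conditioned further on reaching the child selected by the plan. This event has positive probability by construction. The resulting law of $H_n$ is absolutely continuous with respect to $P$, so null sets play no role. After $H_n$, she draws a type from $P(\cdot\mid H_n)$ and continues as that type, which gives the action the conditional law $\nu(H_n)$. The overall law of the action is then within $(n+1)\rho$ of the one that the plan induces in $S$.
\end{proof}

\begin{lemma}\label{lem:approx}
An outcome $\mu$ is a limit outcome of $\Gamma^w_{CT}$ if and only if it is mediated and, for every $\epsilon>0$, some script is an $\epsilon$-threat for $\mu$.
\end{lemma}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:split} and~\ref{lem:script}. Conversely, an outcome with rational probabilities that is close enough to $\mu$ is $2\epsilon$-mediated and has a $2\epsilon$-threat, so Proposition~\ref{prop:protocol} applies to it.
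\end{proof}

Write $v(S)=(\bar u_s(t,S))_{t\in T}$. This vector lies in $\mathcal V$ and does not depend on the prior. Let $J_\lambda(p,S)$ be the value of $w(\mu_S)+\lambda\bar u_r(S)$ when the prior is $p$.

\begin{lemma}\label{lem:envelope}
$F_\lambda(p,v)=\inf\{J_\lambda(p,S): v(S)\le v\}$.
\end{lemma}

\begin{proof}
Suppose that the subtrees of the root of $S$ are $S_1,\ldots,S_n$. If the root is a lottery node with probabilities $\gamma_i$, then
\begin{equation}\label{eq:lot}
v(S)=\sum_i\gamma_iv(S_i),\qquad J_\lambda(p,S)=\sum_i\gamma_iJ_\lambda(p,S_i).
\end{equation}
If it is a sender node, where child $i$ has probability $\gamma_i$ and posterior $p_i$, then
\begin{equation}\label{eq:msg}
v(S)=\max_iv(S_i)\ \text{ coordinatewise},\qquad J_\lambda(p,S)=\sum_i\gamma_iJ_\lambda(p_i,S_i).
\end{equation}
Every decomposition $p=\sum_i\gamma_ip_i$ arises in this way, by letting type $t$ choose child $i$ with probability $\gamma_ip_i(t)/p(t)$. Therefore the infimum is convex in $v$ by~\eqref{eq:lot} and convex in $p$ by~\eqref{eq:msg}. Scripts with a single leaf show that it is at most $G_\lambda$. So it is at most $F_\lambda$.

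Conversely, $F_\lambda$ is nonincreasing in $v$, because it is convex and bounded above along each ray with a nonnegative direction. The inequality $F_\lambda(p,v(S))\le J_\lambda(p,S)$ holds for a leaf since $F_\lambda\le G_\lambda$. It extends to all scripts by induction, using~\eqref{eq:lot}, \eqref{eq:msg}, separate convexity and monotonicity. Hence $F_\lambda(p,v)\le J_\lambda(p,S)$ whenever $v(S)\le v$.
\end{proof}

To finish, fix $v$ with $v_t>u_s(t,\mu(t))$ for all $t$. Let $Z_v$ be the closure of the set of pairs $(w(\mu_S),\bar u_r(S))$ with $v(S)\le v$. It is nonempty and compact, and it is convex because scripts can be joined by a lottery node. Scripts that are $\epsilon$-threats exist for all $\epsilon>0$ exactly when $(w(\mu),u_r(\mu))\in Z_v+\mathbb R^2_{\ge0}$ for every such $v$.

A point outside $Z_v+\mathbb R^2_{\ge0}$ is strictly separated from it by a nonnegative vector. Since $Z_v$ is compact, this vector can be taken of the form $(1,\lambda)$. By Lemma~\ref{lem:envelope}, membership is therefore equivalent to $w(\mu)+\lambda u_r(\mu)\ge F_\lambda(q,v)$ for all $\lambda\ge0$. Together with Lemma~\ref{lem:approx}, this proves Theorem~\ref{thm:limit}.

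\section{Proof of Theorem~\ref{thm:binary}}

Suppose that the sender cannot push the probability of an action below $\alpha$. The next lemma shows that the receiver can then identify, and discard, an uninformative part of this event of probability exactly $\alpha$. A trusted mediator could hide this part from him.

\begin{lemma}\label{lem:thin}
Let $f\ge0$ be a function on the leaves of a script, and let $\alpha\ge0$. If $E[f]\ge\alpha$ under every plan, then there is a function $f'$ with $0\le f'\le f$ such that $E[f']=\alpha$ under every plan.
\end{lemma}

\begin{proof}
We use induction on the tree. For a leaf, take $f'=\alpha$. If the root is a sender node, apply the claim with the same $\alpha$ to each subtree. If it is a lottery node with probabilities $\gamma_i$, apply the claim to subtree $i$ with the minimum $\alpha_i$ of $E[f]$ over its plans. The resulting function has expectation $\sum_i\gamma_i\alpha_i\ge\alpha$ under every plan, and we scale it down.
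\end{proof}

Let $\mu$ be a limit outcome. By Lemma~\ref{lem:approx}, some script $S$ is an $\epsilon$-threat for $\mu$. Let $f$ be the probability of action $1$ at each leaf. By (T1), every plan satisfies $\alpha'\le E[f]\le\beta'$, for constants $\alpha',\beta'\in[0,1]$ that tend to $\alpha,\beta$ as $\epsilon\to0$. Lemma~\ref{lem:thin} gives nonnegative functions $f'\le f$ and $f''\le1-f$ whose expectations are $\alpha'$ and $1-\beta'$ for every type. Put $y_t=\mu_S(1\mid t)-\alpha'$. Then
$$E[f-f'\mid t]=y_t,\qquad E[1-f-f''\mid t]=\beta'-\alpha'-y_t,$$
so $y_t\in[0,\beta'-\alpha']$. At each leaf, the receiver can play $1$ with probability $f-f'$, or instead with probability $1-f-f''$. Relative to always playing $0$, these two strategies gain $\sum_td^r_ty_t$ and $\sum_td^r_t(\beta'-\alpha'-y_t)$, while $\mu$ gains $\sum_td^r_tp_t$. We apply (T2) and (T3), and let $\epsilon\to0$ along a sequence on which $y$ converges. This gives~\eqref{eq:lp}.

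Conversely, suppose that $y$ satisfies~\eqref{eq:lp}. Consider the script that plays $1$ with probability $\alpha$, plays $0$ with probability $1-\beta$, and otherwise lets the sender choose the action. In the last case, which is omitted if $\alpha=\beta$, type $t$ chooses $1$ with probability $y_t/(\beta-\alpha)$.

Every plan induces action $1$ with probability $\alpha$ or $\beta$, so (T1) holds. The first inequality in~\eqref{eq:lp} is (T3). Since $\sum_td^r_t\le0$, the receiver's best gain over always playing $0$ is
$$\Big(\sum_td^r_ty_t\Big)^++\Big(\sum_td^r_t(\beta-\alpha-y_t)\Big)^+,$$
and at most one of these two terms is positive. Also, $\sum_td^r_tp_t\ge0$ by~\eqref{eq:ob}. So the second inequality in~\eqref{eq:lp} gives (T2), and the script is a threat. Lemma~\ref{lem:approx} and Theorem~\ref{thm:main} complete the proof.

\section{Proofs of Proposition~\ref{prop:example} and Theorem~\ref{thm:pareto}}

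When the third party knows the state, the receiver must supply a state to his private copy of it. The argument of Lemma~\ref{lem:split} then controls only one type of the sender at a time, but it controls the third party in every state.

\begin{lemma}\label{lem:informed}
Let $\mu$ be a limit outcome of $\widehat\Gamma^w_{CT}$. Then $\mu$ satisfies~\eqref{eq:ob} with $\epsilon=0$. Moreover, for every $t^*\in T$ and $\epsilon>0$, there is a script $S$ such that
$$\bar u_s(t^*,S)\le u_s(t^*,\mu(t^*))+\epsilon,\qquad\bar u_r(S)\le u_r(\mu)+\epsilon,$$
and $w(t,\mu_S(t))\le w(t,\mu(t))+\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
The first claim holds because the receiver can relabel his action. Given an approximate equilibrium, define $\tau$ as in Lemma~\ref{lem:split}, except that the copy $e_1$ is given the true state and the copy $e_2$ is given $t^*$. A sender who is silent with $e$ in state $t^*$ faces $\tau_r$. A receiver who is silent with $e$ faces $\tau_s$. In each state $t$, the third party can run both copies and induce $\mu_\tau(t)$. It remains to take a sufficiently accurate equilibrium with outcome close to $\mu$ and apply Lemma~\ref{lem:script}.
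\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write $\alpha=\mu(1\mid t_0)$ and $\beta=\mu(1\mid t_1)$. We have $d^r=(-\frac12,\frac14)$ and $d^w=(\frac12,-\frac\eta2)$. If $\eta=0$, then $y=0$ satisfies~\eqref{eq:lp} for every mediated outcome, and Theorem~\ref{thm:binary} applies. For $\eta>0$, it suffices to show that
\begin{equation}\label{eq:gain}
\frac{\beta-\alpha}4\le\frac\beta4-\frac\alpha2,
\end{equation}
since this forces $\alpha=0$.

In $\Gamma^w_{CT}$, the first inequality in~\eqref{eq:lp} reads $y_{t_0}+\eta(\beta-\alpha-y_{t_1})\le0$. Hence $y=(0,\beta-\alpha)$, and the second inequality gives~\eqref{eq:gain}.

In $\widehat\Gamma^w_{CT}$, apply Lemma~\ref{lem:informed} with $t^*=t_0$, and let $f$ be the probability of action $1$ at each leaf. Every plan has $E[f]\ge\alpha-\epsilon$. The bounds on $w$ give $E[f\mid t_0]\le\alpha+\epsilon$ and $E[f\mid t_1]\ge\beta-\epsilon/\eta$. Take $f'$ from Lemma~\ref{lem:thin} with expectation $(\alpha-\epsilon)^+$. Playing $1$ with probability $f-f'$ gains at least $\frac14(\beta-\alpha-\epsilon/\eta)-\epsilon$ over always playing $0$. Using the bound on $\bar u_r(S)$ and letting $\epsilon\to0$, we obtain~\eqref{eq:gain}.
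\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Action $0$ is optimal under the prior, so playing it in both states is an equilibrium outcome. It gives $s$, $r$ and $e$ the payoffs $(\frac52,3,\frac12)$.

Let $\mu^*(t_0)=(\frac12,\frac12,0)$ and $\mu^*(t_1)=(\frac56,\frac16,0)$. Type $t_0$ prefers action $1$ to action $0$, and type $t_1$ has the opposite preference, so~\eqref{eq:ic} holds. The receiver's payoffs from his three actions are proportional to $(26,12,25)$ after recommendation $0$, and to $(10,12,5)$ after recommendation $1$. So~\eqref{eq:ob} holds, and a mediator who ignores $e$ implements $\mu^*$. The payoffs are $(\frac83,\frac{19}6,\frac23)$, an increase of $\frac16$ for each player.

Now let $\mu$ be a limit outcome, and write $x_i=\mu(1\mid t_i)$ and $z_i=\mu(2\mid t_i)$. We measure the receiver's gain over always playing $0$, summed over the two states. Under $\mu$ it equals
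$$R=(2x_0-4x_1)+(z_1-2z_0).$$
By~\eqref{eq:ob}, both terms are nonnegative:
\begin{equation}\label{eq:a}
x_0\ge2x_1,\qquad z_1\ge2z_0.
\end{equation}
For each $t^*$, take the scripts of Lemma~\ref{lem:informed} along a sequence $\epsilon\to0$ on which their outcomes converge. Denote the limiting probabilities by $x'_i,z'_i$; they depend on $t^*$. The bounds on $w$ give
\begin{equation}\label{eq:b}
z'_0-x'_0\le z_0-x_0,\qquad x'_1\le x_1.
\end{equation}

First take $t^*=t_0$, and let $f$ be the probability of action $1$ at each leaf. Every plan has $E[f]\le x_0+\epsilon$. Lemma~\ref{lem:thin} gives $0\le f'\le1-f$ with expectation $(1-x_0-\epsilon)^+$ under every plan. Let the receiver play actions $0,1,2$ with probabilities $f'$, $f$, $1-f-f'$. In the limit, in state $t_i$ he plays $1$ with probability $x'_i$ and $2$ with probability $x_0-x'_i$. By~\eqref{eq:b}, we have $x_0'\ge x_0-z_0$ and $x_1'\le x_1$, so
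$$R\ge2x'_0-4x'_1+(x_0-x'_1)-2(x_0-x'_0)=4x'_0-x_0-5x'_1\ge3x_0-4z_0-5x_1.$$
Equivalently,
\begin{equation}\label{eq:c}
x_0-x_1\le z_1+2z_0.
\end{equation}

Next take $t^*=t_1$. Type $t_1$ can imitate type $t_0$ in the script, so $x'_0+5z'_0\ge x_1+5z_1$. Substituting $z'_0\le z_0+x'_0-x_0$ from~\eqref{eq:b}, we get
$$6(x'_0-x_0)\ge5(z_1-z_0)-(x_0-x_1).$$
The receiver can follow the script but replace action $2$ by action $0$. Hence $R\ge2x'_0-4x'_1\ge2x'_0-4x_1$, that is, $z_1-2z_0\ge2(x'_0-x_0)$. Combining the last two bounds gives
\begin{equation}\label{eq:d}
x_0-x_1\ge2z_1+z_0.
\end{equation}

By~\eqref{eq:c} and~\eqref{eq:d}, $z_1\le z_0$. With~\eqref{eq:a}, this gives $z_0=z_1=0$. Then~\eqref{eq:c} gives $x_0\le x_1$, and~\eqref{eq:a} gives $x_0=x_1=0$.
\end{proof}

\section{Conclusion and Further Work}

We have shown that, over private channels, an uninformed third party can take the place of a mediator precisely when the sender and the receiver have a threat that they can carry out without it. This characterization is exact for rational games with real-valued messages, and it holds in the limit for all finite games. We have also shown that a mediator can be strictly valuable to everybody even when the third party knows the state.

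Two questions remain open. For an informed third party we have only necessary conditions, and we do not know a characterization even with binary actions. Also, a threat need not be credible, and it would be interesting to know which of the outcomes in Theorem~\ref{thm:main} survive under sequential rationality.

\end{document}
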